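# A de Finetti theorem for isotropic random fields on graphs and their edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random fields on networks whose finite-dimensional distributions depend only on the distances between the observation points. The same rule must apply on every network in a class that contains all trees and is closed under rescaling and under attaching dead ends. For the class of trees we find all such models, with no Gaussian, moment or continuity assumption. They are exactly the reversible Markov processes run along the tree and observed through conditionally independent noise, and the minimal hidden process is unique. We also classify the isotropic simple point processes of finite intensity on this class.

If some network in the class has two points joined by three internally disjoint paths, the metric restricts the hidden process. For the geodesic metric it must be constant. Consequently, the only simple point process models of finite intensity that are geodesically isotropic on all planar networks are mixed Poisson. For the resistance metric it must be a diffusion, and a non-constant isotropic random set has infinitely many boundary points on average. For random fields, both restrictions fail if the class has no such network.

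## 1. Introduction

Measurements along rivers, accidents on roads and spines on dendrites are all data indexed by a network. In Euclidean space, the modelling of such data starts from stationarity. A network has no translations, so the usual substitute is isotropy: dependence should be governed by distance alone. Baddeley, Nair, Rakshit and McSwiggan (2017) found that familiar constructions of point processes lose this property for the shortest-path distance, and argued that processes which have it are uncommon.

Anderes, Møller and Rasmussen (2020), henceforth AMR, developed the second-order theory. They showed that every completely monotonic function of the resistance metric is a covariance function on every network. For the geodesic metric they proved this on 1-sums of trees and cycles, and showed that it fails otherwise. Later work includes space–time covariances (Porcu, White and Genton, 2022), Cox processes (Møller and Rasmussen, 2024), other metrics (Alegría, 2026; Bolin and Simas, 2026), and Gaussian fields that give up isotropy (Bolin, Simas and Wallin, 2024). These papers construct models from covariance functions and Gaussian fields. They leave open what an isotropic model can be in general.

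In this paper we address that question at the level of full distributions. A useful feature of the AMR models is that they can be specified before the network is known, and remain valid when a side street is added. We take this feature as the definition. On trees it forces a hidden Markov structure, and it forces nothing more. The hidden process then extends to networks with cycles, where it reveals what each metric allows.

### 1.1. Isotropic models on classes of networks

A *network* $\mathcal G$ is a finite connected graph whose edges are intervals of positive length. Points inside edges belong to $\mathcal G$. We subdivide edges freely, so $\mathcal G$ may be taken to be a graph with Euclidean edges in the sense of AMR. In particular, each edge is then a shortest path. A *segment* is a closed subinterval of an edge, possibly a single point.

We write $d_G$ for the geodesic metric and $d_R$ for the resistance metric, which is the effective resistance when each edge has resistance equal to its length. The letter $d$ denotes either. The two metrics agree on trees. Both are additive across cut points, and neither changes on $\mathcal G$ when a pendant edge is attached.

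A network *has a theta* if two distinct points are joined by three paths that meet only at their ends. The networks without a theta are the 1-sums of trees and cycles.

**Definition 1.** A class $\mathscr C$ of networks is *admissible* if it contains all trees and is closed under the following operations:

- multiplying all lengths by a positive constant;
- attaching a pendant edge of any length at any point.

It is *closed under doubling* if one may also add a parallel copy of any non-degenerate segment.

The classes of all trees, all networks without a theta, all planar networks and all networks are admissible. The last two are closed under doubling.

**Definition 2.** Let $\mathscr C$ be admissible and let $E$ be a standard Borel space.

(a) An *isotropic field model* on $(\mathscr C,d)$ assigns to each $\mathcal G\in\mathscr C$ the law of an $E$-valued random field $X$ on $\mathcal G$. The law of $(X(u_1),\dots,X(u_n))$ must depend on $\mathcal G,u_1,\dots,u_n$ only through the matrix $(d(u_i,u_j))$.

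(b) An *isotropic point process model* on $(\mathscr C,d_G)$ assigns to each $\mathcal G\in\mathscr C$ the law of a simple point process $N$ with $\mathbb E N(\mathcal G)<\infty$. If $A\subset\mathcal G$ and $A'\subset\mathcal G'$ are finite unions of segments, every $d_G$-isometry of $A$ onto $A'$ must carry the law of $N|_A$ to that of $N|_{A'}$.

The Gaussian fields of AMR, and their pointwise transformations, are isotropic field models on all networks for $d_R$.

A *reversible semigroup* on a probability space $(S,\pi)$ is a strongly continuous semigroup $(P_t)_{t\ge0}$ of self-adjoint, positivity preserving contractions of $L^2(\pi)$ with $P_t1=1$. We denote its generator by $L$ and the inner product by $\langle\cdot,\cdot\rangle$.

If $S$ is standard Borel, the semigroup defines a field $M$ on every tree. Draw $M$ at a root from $\pi$ and run the Markov process outwards, independently on different branches. We call this the *$P$-chain*; see Benjamini and Peres (1994) for tree-indexed chains.

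Its law is computed as follows. Place a bounded function $f_v$ at each vertex of a rooted tree. On each edge place a self-adjoint operator $R_e$ that preserves boundedness. Working from the leaves, form

$$
h_v=f_v\prod_{w\text{ child of }v}R_{vw}h_w,\qquad\text{and then}\qquad \int h_{\rm root}\,d\pi. \tag{1}
$$

By self-adjointness, the value (1) does not depend on the root. With $R_e=P_{\operatorname{len}(e)}$ it equals $\mathbb E\prod_v f_v(M(v))$.

**Definition 3.** A *hidden Markov model* $(S,\pi,P,\kappa)$ consists of a reversible semigroup on a standard Borel probability space and a probability kernel $\kappa$ from $S$ to $E$. Given the $P$-chain $M$, the variables $X(u)$ are independent with laws $\kappa(M(u),\cdot)$.

The model is *minimal* if, modulo null sets, no proper sub-$\sigma$-field $\mathcal B$ on $S$ makes $\kappa$ measurable and satisfies $P_tL^2(\mathcal B)\subset L^2(\mathcal B)$ for all $t$.

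We call $P$ a *diffusion* if, for every $f$ in the domain of $L$ with $f$ and $Lf$ bounded, the process $f(M)$ along an interval has a continuous version.

### 1.2. Summary of main results

Our first result determines all isotropic field models on trees.

**Theorem 1.** *The isotropic field models on the class of all trees are exactly the hidden Markov models. Each has a minimal representation, which is unique up to an isomorphism of probability spaces preserving $P$ and $\kappa$.*

The hidden state may be infinite-dimensional. For a Gaussian field with covariance $\sum_k a_ke^{-\beta_kt}$, one can take a vector of independent Ornstein–Uhlenbeck processes. The Markov property in the case of one term appears in Møller and Rasmussen (2024). Theorem 1 shows that the same mechanism underlies every isotropic model, whatever its marginal distribution.

For bounded $g$ and $d(u,v)=t>0$, the theorem gives

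$$
\mathbb E\,g(X(u))g(X(v))=\langle\kappa g,P_t\kappa g\rangle. \tag{2}
$$

Thus every covariance is completely monotonic, apart from a nugget. Second-order statements of this kind are known for trees of infinite degree (Haagerup and Knudby, 2015; see also Vergara, 2019).

Our proof adapts the averaging proof of de Finetti's theorem. The closest distributional result we know is that of Austin and Panchenko (2014), for arrays indexed by the leaves of a rooted tree of finite depth. Here there is no root and edge lengths vary continuously, which produces a reversible semigroup. The passage from a reflection symmetry to a self-adjoint semigroup is also familiar from Osterwalder–Schrader theory (Klein, 1978).

For point processes, a second semigroup takes the place of $\kappa$.

**Theorem 2.** *Let $P$ be a reversible semigroup on a standard Borel probability space. Let $Q$ be a strongly continuous self-adjoint semigroup on the same space such that*

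$$
0\le Q_tf\le P_tf\quad(f\ge0),\qquad \sup_{t>0}t^{-1}\langle1,1-Q_t1\rangle<\infty. \tag{3}
$$

*There is a unique isotropic point process model on the class of all trees with the following void probabilities. If $A$ is a union of edges of any subdivision, then $\mathbb P(N(A)=0)$ is the value (1) with $f_v=1$, with $R_e=Q_{\operatorname{len}(e)}$ for $e\subset A$, and with $R_e=P_{\operatorname{len}(e)}$ otherwise. Every isotropic point process model on this class arises in this way.*

For finite $S$ these are reversible versions of the Markovian arrival processes of Neuts (1979). A path of length $t$ is empty with probability $\langle1,Q_t1\rangle$. By the spectral theorem and Jensen's inequality, this is at least the Poisson value for the same intensity. In particular, no model of positive intensity has a hard core.

An admissible class contains all trees, so Theorem 1 attaches a semigroup to every isotropic field model. We call it the *hidden semigroup*. The next two theorems show what a single theta does to it.

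**Theorem 3.** *Let $\mathscr C$ be admissible and contain a network with a theta. Consider isotropic models on $(\mathscr C,d_G)$.*

*(i) For a field model, the hidden semigroup is $P_t=I$. Hence $(X(u),X(v))$ has the same law for all $u\ne v$. If $\mathscr C$ is closed under doubling, the values of $X$ at distinct points of degree two are conditionally i.i.d.*

*(ii) A point process model is mixed Poisson along every shortest path. If $\mathscr C$ is closed under doubling, it is mixed Poisson on each whole network, with one mixing distribution for all networks.*

Here *mixed Poisson* means Poisson with a random intensity that is constant in space. Such models are clearly isotropic, so (ii) classifies the models on all planar networks. This gives a precise form to the conclusion of Baddeley et al. (2017). Corollary 1 below gives a consequence for a single random network.

The resistance metric admits all completely monotonic covariances. It nevertheless restricts sample paths.

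**Theorem 4.** *Let $\mathscr C$ be admissible and contain a network with a theta. There is an exponent $\theta\in(0,1)$, depending only on $\mathscr C$, such that every isotropic field model on $(\mathscr C,d_R)$ has the following properties.*

*(i) Its hidden semigroup is a diffusion.*

*(ii) For measurable $A\subset E$, let $\gamma(t)$ be the probability that exactly one of $X(u),X(v)$ lies in $A$ when $d_R(u,v)=t$. Then*

$$
\gamma(s)\ge\tfrac12(s/t)^\theta\gamma(t),\qquad 0<s\le t. \tag{4}
$$

Suppose $\gamma$ does not vanish identically, and sample $n$ equally spaced points on an edge. By (4), the mean number of changes of $1_A(X)$ grows at least like $n^{1-\theta}$. So no non-constant isotropic mosaic has finitely many boundary points on average.

Covariances alone do not reveal this obstruction. Kirchhoff's spanning forest formula writes $d_R$, on any finite set, as a positive combination of cut metrics. Poisson sign changes across these cuts give a $\pm1$-valued vector with correlations $e^{-\beta d_R}$.

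The theta in Theorems 3(i) and 4 cannot be omitted, although cycles alone already exclude some models.

**Theorem 5.** *(i) For each of $d_G$ and $d_R$, the symmetric two-state Markov chain extends to an isotropic field model on all networks without a theta.*

*(ii) Let $\mathscr C$ be admissible and contain a network with a cycle. Suppose that an isotropic field model on $(\mathscr C,d_G)$, restricted to intervals, is the stationary diffusion on $\mathbb R$ with generator $f''-V'f'$, where $V$ is smooth and $\int e^{-V}=1$. Then $V$ is convex.*

| Admissible class | Geodesic metric | Resistance metric |
|---|---|---|
| Trees only | Any reversible semigroup | Any reversible semigroup |
| Cycles, but no theta | Jumps are possible; some diffusions are excluded | Jumps are possible |
| Some theta | Only $P_t=I$ | Must be a diffusion |

*Table 1. Hidden semigroups of isotropic field models.*

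We do not characterize the semigroups in the middle row, or the diffusions that occur in the last entry. Nor do we find the best $\theta$. The sign of a Gaussian field with exponential covariance shows that $\theta\ge1/2$.

### 1.3. Outline of the paper

Section 2 constructs the hidden state from the observations. Section 3 proves Theorems 1 and 2. Sections 4 and 5 treat the geodesic and resistance metrics in the presence of a theta, and Section 6 proves Theorem 5. Two technical arguments are left to the Appendix.

## 2. The hidden state of an isotropic model

Throughout this section we fix an isotropic model, either of fields or of point processes.

### 2.1. Notation and terminology

Start from a single point. Attach countably infinitely many half-lines at every point present, and repeat this step countably often. Let $\mathbb T$ be the resulting real tree, and let $[x,y]$ denote the path from $x$ to $y$. A *branch* at $v$ is a component of $\mathbb T\setminus\{v\}$.

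An *observation* is a variable $X(x)$ in a field model, or a count $N([x,y])$ in a point process model. Every finite subset of $\mathbb T$ spans a finite tree, so Kolmogorov's theorem defines all observations on one probability space. An isometry between finite subsets of trees extends to the trees they span. It therefore preserves the joint law of the observations.

For $A\subset\mathbb T$, let $\mathcal F(A)$ be the completed $\sigma$-field of observations whose point or path lies in $A$.

### 2.2. Construction of $M$

A *probe* $\varphi$ consists of a finite tree $\tau$, a leaf $o$ of $\tau$, and a bounded measurable function of finitely many observations in $\tau\setminus\{o\}$. An isometric embedding $\iota:\tau\to\mathbb T$ turns the probe into a random variable $\varphi[\iota]$.

Fix $v\in\mathbb T$. Choose embeddings $\iota_1,\iota_2,\dots$ that send $o$ to $v$ and send $\tau\setminus\{o\}$ into distinct branches at $v$. Define

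$$
\widehat\varphi(v)=\lim_{n\to\infty}\frac1n\sum_{k=1}^n\varphi[\iota_k]\qquad\text{in }L^2. \tag{5}
$$

To see that the limit exists, note that $\mathbb E\varphi[\iota]\varphi[\iota']$ has one value $c$ for all pairs of embeddings into different branches. Take averages of lengths $n$ and $m$, possibly from different sequences. At most $\min(n,m)$ pairs of their terms share a branch, so their inner product is $c+O(1/\max(n,m))$. Thus the averages are Cauchy, and the limit does not depend on the sequence.

Put $M(v)=(\widehat\varphi(v))_\varphi$. This takes values in a product $S_0$ of real lines, which we equip with the product $\sigma$-field. Each measurable function on $S_0$ depends on only countably many coordinates, so the null sets in (5) cause no difficulty.

### 2.3. Properties of $M$

**Proposition 1.** *(a) The observations and $M$ are jointly isotropic on $\mathbb T$. In particular, the law $\pi_0$ of $M(v)$ does not depend on $v$.*

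*(b) If $B$ is a branch at $v$ and $W$ is integrable and $\mathcal F(B)$-measurable, then*

$$
\mathbb E[W\mid\mathcal F(B^c)]=\mathbb E[W\mid M(v)].
$$

*(c) There is a reversible semigroup $P$ on $(S_0,\pi_0)$ such that, for $w\in B$,*

$$
\mathbb E[f(M(w))\mid\mathcal F(B^c)]=P_{d(v,w)}f(M(v)). \tag{6}
$$

*Proof.* (a) Given a finite configuration, compute each average (5) on branches that contain no other point in use. The distance matrix of the enlarged configuration is determined by the original matrix and the probes. Apply isotropy and pass to the limit.

(b) By choosing the branches in (5) appropriately, we see that $M(w)$ is $\mathcal F(B)$-measurable for $w\in B$, and $\mathcal F(B^c)$-measurable for $w\notin B$.

Every bounded function of finitely many observations in $B$ has the form $\varphi[\iota]$ with $\iota(o)=v$. Let $U$ be a bounded function of finitely many observations in $B^c$. Moving the probe to a branch at $v$ not used by $U$ preserves all distances. Averaging over such branches gives $\mathbb E\,U\varphi[\iota]=\mathbb E\,U\widehat\varphi(v)$. Hence

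$$
\mathbb E[\varphi[\iota]\mid\mathcal F(B^c)]=\widehat\varphi(v). \tag{7}
$$

The right side is a function of $M(v)$, and (b) follows by approximation in $L^1$.

(c) By (a) and (b), formula (6) defines a positivity preserving contraction $P_t$ with $P_t1=1$ for each $t>0$. It is self-adjoint because $(M(v),M(w))$ and $(M(w),M(v))$ have the same law.

If $z$ lies strictly between $v$ and $w$, the branch at $z$ containing $w$ is contained in $B$. The tower property therefore gives $P_{s+t}=P_sP_t$.

It remains to prove strong continuity. In the order of self-adjoint operators,

$$
P_t=P_{t/2}^2\ge0,\qquad P_{s+t}=P_{s/2}P_tP_{s/2}\le P_s.
$$

Uniqueness of positive roots gives $P_t=P_1^t$ for rational $t$, and monotonicity extends this to all $t>0$. Thus, as $t\downarrow0$, $P_t$ converges strongly to the orthogonal projection $\Pi$ onto $(\ker P_1)^\perp$. This subspace contains the range of every $P_t$ with $t>0$.

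The projection $\Pi$ preserves positivity, constants and integrals. If $\Pi f=f$, then $\Pi|f|\ge|f|$, and equality of integrals forces $\Pi|f|=|f|$. The range of $\Pi$ is therefore a closed vector lattice containing $1$. It equals $L^2(\mathcal B)$ for some sub-$\sigma$-field $\mathcal B$.

Now take any probe $\varphi$. Move its root a distance $t$ into the first edge, with $t$ so small that no observation is reached. This gives a shorter probe $\varphi'$ with the same observations. By (7) and the tower property, the coordinate of $S_0$ indexed by $\varphi$ is the image under $P_t$ of the coordinate indexed by $\varphi'$. So every coordinate is $\mathcal B$-measurable, and $\Pi=I$. ∎

The same construction works on networks with cycles.

**Proposition 2.** *Suppose the model is isotropic on $(\mathscr C,d)$. On each $\mathcal G\in\mathscr C$ it can be coupled with an $S_0$-valued field $M$ so that the pair is jointly isotropic on $(\mathscr C,d)$ and has, on trees, the law constructed above.*

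For point processes, joint isotropy refers to $N|_A$ together with the values of $M$ at finitely many points of $A$.

*Proof.* Attach a copy of $\mathbb T$ at every point of $\mathcal G$. By admissibility, $\mathcal G$ together with finitely many finite pendant trees belongs to $\mathscr C$. The model therefore extends consistently to the enlarged space. Define $M(u)$ by (5), using the copy attached at $u$.

Since $d$ is additive across cut points, an isometry between two configurations extends to the probes attached to them. Joint isotropy follows as in Proposition 1(a). ∎

## 3. Isotropic models on trees

*Proof of Theorem 1.* The finite-dimensional laws of a hidden Markov model are given by (1) with $f_v=\kappa g_v$. The value is unchanged by subdividing edges or deleting unobserved branches. It thus depends only on the tree spanned by the observation points, and the model is isotropic.

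Conversely, take an isotropic model and construct $M$ on $\mathbb T$. Let $\kappa$ be the conditional law of $X(v)$ given $M(v)$. It exists because $E$ is standard Borel, and by Proposition 1(a) it does not depend on $v$.

Embed probes $\varphi_1,\dots,\varphi_k$ in distinct branches at $v$. Applying (7) to one branch at a time gives

$$
\begin{aligned}
\mathbb E\Big[g(X(v))\prod_i\varphi_i[\iota_i]\Big]
&=\mathbb E\Big[g(X(v))\prod_i\widehat\varphi_i(v)\Big]\\
&=\mathbb E\Big[\kappa g(M(v))\prod_i\widehat\varphi_i(v)\Big]
=\mathbb E\Big[\kappa g(M(v))\prod_i\varphi_i[\iota_i]\Big].
\end{aligned}
$$

By the monotone class theorem,

$$
\mathbb E[g(X(v))\mid\mathcal F(\mathbb T\setminus\{v\})]=\kappa g(M(v)).
$$

Every $M(w)$, including $M(v)$, is measurable for this $\sigma$-field. For distinct $u_i$ we may therefore replace the factors one at a time to obtain

$$
\mathbb E\prod_i g_i(X(u_i))=\mathbb E\prod_i\kappa g_i(M(u_i)).
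$$

Removing leaves successively with (6) shows that the right side is given by (1).

We next replace $S_0$ by a standard Borel space. Choose a countable algebra of sets generating the $\sigma$-field of $E$. Let $\mathcal A$ be the smallest unital $\mathbb Q$-algebra of functions that contains $\kappa(\cdot,A)$ for each of these sets and is stable under $P_t$ for rational $t$.

The algebra $\mathcal A$ is countable, and it is dense in $L^2(\sigma(\mathcal A))$. By strong continuity, every $P_t$ preserves this space. The functions in $\mathcal A$ define a map $S_0\to\mathbb R^{\mathbb N}$, and $\pi_0$, $P$ and $\kappa$ descend along it. The resulting representation is minimal by construction.

For uniqueness, take any minimal representation $(S,\pi,P',\kappa')$, and let $M'$ be its chain on $\mathbb T$. The branches at $v$ are independent given $M'(v)$. By the law of large numbers,

$$
\widehat\varphi(v)=h_\varphi(M'(v)),\qquad\text{where } h_\varphi(x)=\mathbb E[\varphi[\iota]\mid M'(v)=x].
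$$

Let $\mathcal B$ be the $\sigma$-field generated by the $h_\varphi$. The function $P'_t(h_{\varphi_1}\cdots h_{\varphi_k})$ is again some $h_\varphi$: join the probes at their roots and add an initial edge of length $t$. Hence $P'_t$ preserves $L^2(\mathcal B)$.

Similarly, $P'_t\kappa'g$ comes from a probe with one edge. Letting $t\downarrow0$ shows that $\kappa'$ is $\mathcal B$-measurable. By minimality, $\mathcal B$ is the whole $\sigma$-field.

Thus $(h_\varphi)_\varphi$ identifies the measure algebra of $(S,\pi)$ with that of $(S_0,\pi_0)$, and identifies $P',\kappa'$ with $P,\kappa$. The latter objects depend only on the law of $X$. An isomorphism between the measure algebras of two standard spaces is induced by a point isomorphism, which proves uniqueness. ∎

*Proof of Theorem 2.* Void probabilities determine the law of a simple point process (Daley and Vere-Jones, 2008, Section 9.2). This gives uniqueness. Existence is proved in Appendix A.1.

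For the converse, take an isotropic model. The probability of a point at $v$ is the same for all $v$, so it is zero because the mean count is finite. The mean count on a path is then an additive, increasing function of its length. It equals $\rho t$ for some $\rho<\infty$.

Let $w$ lie in a branch $B$ at $v$, at distance $t$. Almost surely $N([v,w])$ is the limit of $N([x,w])$ as $x\to v$ along the path, so it is $\mathcal F(B)$-measurable. By Proposition 1 we can define $Q_t$ through

$$
\mathbb E\big[1_{\{N([v,w])=0\}}f(M(w))\mid\mathcal F(B^c)\big]=Q_tf(M(v)). \tag{8}
$$

Interchanging $v$ and $w$ gives self-adjointness, and the tower property gives the semigroup law. Clearly $0\le Q_tf\le P_tf$ for $f\ge0$. Moreover,

$$
\|(P_t-Q_t)f\|_2^2\le\|f\|_\infty^2\,\mathbb P(N([v,w])>0)\le\rho t\|f\|_\infty^2.
$$

Thus $Q$ is strongly continuous. The bound $\mathbb P(N([v,w])>0)\le\rho t$ also gives (3).

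Removing leaves with (6) and (8) yields the stated void probabilities. Finally, pass to a standard Borel space as before, using the smallest unital $\mathbb Q$-algebra stable under $P_t$ and $Q_t$ for rational $t$. ∎

## 4. Isotropic models with respect to $d_G$

We use the following known fact. If $\mathcal G$ has a theta, there are points $u_i\in\mathcal G$ and real numbers $c_i$ with

$$
\sum_ic_i=0,\qquad \sum_{i,j}c_ic_j\,d_G(u_i,u_j)>0. \tag{9}
$$

This is the form of Theorem 2 of AMR given by Schoenberg's criterion. Campbell, Hendrey, Lund and Tompkins (2025, Theorem 3) prove it for general metric graphs.

*Proof of Theorem 3.* For either kind of model, take $M$ from Proposition 2. Let $f$ lie in the domain of $L$, and rescale the network in (9) by $\varepsilon$. Any two points are isometric to two points of a tree, so

$$
\begin{aligned}
0\le\mathbb E\Big(\sum_ic_if(M(u_i))\Big)^2
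&=\sum_{i,j}c_ic_j\langle f,P_{\varepsilon d_G(u_i,u_j)}f\rangle\\
&=\varepsilon\langle f,Lf\rangle\sum_{i,j}c_ic_j\,d_G(u_i,u_j)+o(\varepsilon).
\end{aligned}
$$

Since $L\le0$, this forces $\langle f,Lf\rangle=0$. Hence $P_t=I$. On every network, $f(M(u))=f(M(v))$ almost surely for all $f,u,v$, and we write $M$ for the common state.

(i) The assertion about pairs follows from Theorem 1.

Suppose doubling is allowed, and let $u_1,\dots,u_k$ be distinct points of degree two. Choose a short segment $J$ centred at $u_k$ that contains no other $u_i$, and let $p$ be one of its ends. Add $n$ parallel copies of $J$. Distances in the original network are unchanged.

The point $p$ and the copies of $u_k$ are isometric to the centre and leaves of a star. The average of $g(X)$ over these copies therefore differs from $\kappa g(M)$ by $O(n^{-1/2})$ in $L^2$.

Exchanging $J$ with a copy is an isometry that fixes $p,u_1,\dots,u_{k-1}$. Averaging over these exchanges and letting $n\to\infty$ gives

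$$
\mathbb E[g(X(u_k))\mid M,X(u_1),\dots,X(u_{k-1})]=\kappa g(M).
$$

Induction on $k$ completes the proof of (i).

(ii) Now $0\le Q_t1_D\le1_D$ for every measurable $D\subset S_0$. Applying this also to $D^c$ gives $Q_t1_D=1_DQ_t1$. Thus $Q_t$ is a multiplication operator, and by strong continuity it is multiplication by $e^{-t\lambda}$ for a finite function $\lambda\ge0$.

Put $\Lambda=\lambda(M)$. By (8), on every isometrically embedded tree $N$ is, given $M$, Poisson with intensity $\Lambda$. This covers shortest paths.

Suppose doubling is allowed. Let $I_1,\dots,I_k$ be segments such that each $I_j$ is the first half of a segment $J_j$ whose interior misses $I_1,\dots,I_{j-1}$. When we add parallel copies of $J_k$, their first halves form an isometrically embedded star. The averaging argument in (i) gives

$$
\mathbb P\big(N(I_k)=0\mid M,N(I_1),\dots,N(I_{k-1})\big)=e^{-\Lambda\operatorname{len}(I_k)}.
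$$

By induction, the union $A$ of the $I_j$ satisfies

$$
\mathbb P(N(A)=0)=\mathbb E e^{-\Lambda\operatorname{len}(A)}.
$$

Any segment is exhausted, apart from an endpoint, by its first half, its next quarter, and so on. These pieces satisfy the condition above. The formula therefore extends to every finite union of segments, and it identifies $N$ as mixed Poisson. ∎

One network suffices for the second-order conclusion if it contains enough different configurations.

**Corollary 1.** *Give the edges of the square lattice $\mathbb Z^2$ independent standard exponential lengths. Almost surely, every continuous $C:[0,\infty)\to\mathbb R$ for which $C(d_G)$ is positive semi-definite on this infinite network is constant.*

*Proof.* Fix a planar network and finitely many points in it, which we make into vertices. Every finite planar graph is a minor of the square lattice. We can thus represent the vertices by disjoint finite lattice trees, and the edges by lattice edges joining these trees.

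With positive probability, the edges inside the trees are very short, the joining edges have nearly the prescribed lengths, and all other edges touching the trees are very long. The lattice then reproduces the given distance matrix to any prescribed accuracy.

By independence, this happens almost surely in some translate. It does so simultaneously for all planar networks with rational lengths and all rational accuracies. By continuity, $C(d_G)$ is then positive semi-definite on every planar network. Apply Theorem 3(i) to the centred Gaussian model with this covariance. ∎

## 5. Isotropic models with respect to $d_R$

The resistance metric is of negative type, so the argument of Section 4 does not apply. Instead we find seven points among which many quadruples are isometric to subsets of trees. The laws that isotropy prescribes on these quadruples are incompatible with isolated jumps.

### 5.1. A seven-point inequality

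Let $Y$ be an isotropic field model and let $H$ be a measurable set of pairs of values. Given a base point $a$, call a point $u$ *active* if $(Y(a),Y(u))\in H$. Let $p(t)$ be the probability that a point at distance $t$ from $a$ is active. Let $A(u,v)$ be the event that both $u$ and $v$ are active.

For a tripod $T$ with ends $a,u,v$ and centre $z$, put

$$
\delta(T)=\mathbb P\big(A(u,v)\,\triangle\,\{z\text{ is active}\}\big).
$$

**Lemma 1.** *Let $\mathscr C$ be admissible and contain a network with a theta. There is a finite family $\mathscr T$ of tripods such that, for every isotropic field model $Y$ on $(\mathscr C,d_R)$, every $H$ and every $t>0$,*

$$
3p(6t)\le p(9t)+2p(4t)+48\max_{T\in\mathscr T}\delta(tT). \tag{10}
$$

*Proof.* Let $a$ be a branch point of the theta, and let $e_1,e_2,e_3$ be short initial edges of its three paths. Put

$$
g(u,v)=\tfrac12\{d_R(a,u)+d_R(a,v)-d_R(u,v)\}.
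$$

This is the Green function grounded at $a$: the potential at $u$ when a unit current enters at $v$ and leaves at $a$. It is symmetric and vanishes at $a$. As a function of $u$, it is linear on each edge not containing $v$ in its interior. By the maximum principle, it is strictly positive when $u$ and $v$ lie in the same component of $\mathcal G\setminus\{a\}$.

Let $u\in e_i$ and $v\in e_j$, with $i\ne j$, lie at arc lengths $s$ and $s'$ from $a$. The properties just listed give $g(u,v)=g_{ij}ss'$, with $g_{ij}=g_{ji}>0$.

For $\{i,j,k\}=\{1,2,3\}$ and small $h>0$, place $x_i$ and $y_i$ on $e_i$ at arc lengths $2hg_{jk}$ and $3hg_{jk}$. Then rescale the network by $(h^2g_{12}g_{13}g_{23})^{-1}$. For all $i\ne j$ we obtain

$$
g(x_i,x_j)=4,\qquad g(x_i,y_j)=6,\qquad g(y_i,y_j)=9. \tag{11}
$$

Each triple $(a,u,v)$ is isometric to the ends of a tripod whose centre is at distance $g(u,v)$ from $a$. Let $\mathscr T$ consist of these tripods for the pairs in (11). Rescale by $t$, and write $\delta$ for the maximum in (10). By isotropy, each of these pairs satisfies

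$$
|\mathbb P(A(u,v))-p(tg(u,v))|\le\delta. \tag{12}
$$

Suppose that three of the six points, one on each edge, satisfy $g(u,v)=g(u,w)\le g(v,w)$. This is the four-point condition, so $(a,u,v,w)$ is isometric to four points of a tree. In that tree the tripods $(a,u,v)$ and $(a,u,w)$ have the same centre. By isotropy,

$$
\mathbb P\big(A(u,v)\triangle A(u,w)\big)\le2\delta.
$$

Apply this seven times, using (11). Outside an event of probability at most $14\delta$, the following statements hold:

- the three events $A(x_i,x_j)$ occur together or not at all;
- the three events $A(y_i,y_j)$ occur together or not at all;
- for each $i$, $A(x_i,y_{i+1})$ occurs if and only if $A(x_i,y_{i+2})$ does.

Indices are taken modulo $3$. When these statements hold,

$$
\sum_{i=1}^3 1_{A(x_i,y_{i+1})}\le 1_{A(y_1,y_2)}+2\cdot1_{A(x_1,x_2)}.
$$

Indeed, if a term on the left equals $1$, then two of the $y_i$ are active, and hence all are. If two terms equal $1$, then two of the $x_i$ are active as well, and hence all are.

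Take expectations. The exceptional event contributes at most $42\delta$, and (12) contributes at most $6\delta$. ∎

For isolated jumps, $p$ is asymptotically linear and the error term is negligible. Inequality (10) would then say that $18\le17$.

### 5.2. Jumps and boundaries

The following one-dimensional lemma is proved in Appendix A.2.

**Lemma 2.** *Let $f$ and $Lf$ be bounded, and let $Y_t=f(M(t))$ for the $P$-chain on a half-line. Then $Y$ has a càdlàg version. For $r>0$, the mean number $j(r)$ of its jumps of size greater than $r$ in $(0,1]$ is finite. As $t\downarrow0$:*

*(a) $\mathbb P(|Y_t-Y_0|>r)=j(r)t+o(t)$ if $j$ is continuous at $r$;*

*(b) $\mathbb P(|Y_{\alpha t}-Y_0|>r,\ |Y_{(\alpha+\beta)t}-Y_{\alpha t}|>r)=o(t)$ for all $\alpha,\beta\ge0$.*

*Proof of Theorem 4.* (i) Let $f$ and $Lf$ be bounded. By Proposition 2, $Y=f(M)$ is an isotropic field model on $(\mathscr C,d_R)$. Fix a continuity point $r>0$ of $j$, and take $H=\{(y,y'):|y-y'|>r\}$. Then $p(t)=j(r)t+o(t)$.

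We claim that $\delta(tT)=o(t)$ for each tripod $T$. Choose $\eta\in(0,r)$ so that $j$ is continuous at $r\pm\eta$. Any two legs of $tT$ form a path. By Lemma 2(b), outside an event of probability $o(t)$, at most one leg carries an increment of $Y$ larger than $\eta$ in absolute value.

In that case, the symmetric difference defining $\delta(tT)$ can occur only if

$$
r-\eta<|Y(z)-Y(a)|\le r+\eta.
$$

Let $\alpha$ be the length of the leg of $T$ ending at $a$. Lemma 2(a) gives

$$
\limsup_{t\downarrow0}\delta(tT)/t\le\alpha\{j(r-\eta)-j(r+\eta)\}.
$$

Letting $\eta\downarrow0$ proves the claim.

Divide (10) by $t$ and let $t\downarrow0$. We get $18j(r)\le17j(r)$, so $j(r)=0$. The monotone function $j$ has arbitrarily small continuity points, so $Y$ has no jumps.

(ii) Take $Y=1_A(X)$ and $H=\{(0,1),(1,0)\}$, so that $p=\gamma$. By (2) and the spectral theorem,

$$
\gamma(t)=2\int_{(0,\infty]}(1-e^{-\lambda t})\,\mu(d\lambda),\qquad t>0,
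$$

for a finite measure $\mu$. Its atom at infinity accounts for the nugget.

Take three successive points on a path, with gaps $s$ and $s'$. The probability that $Y$ changes across both gaps is

$$
D(s,s')=\tfrac12\{\gamma(s)+\gamma(s')-\gamma(s+s')\}
=\int(1-e^{-\lambda s})(1-e^{-\lambda s'})\,\mu(d\lambda).
$$

The function $D$ is increasing in each variable. Write $D_t=D(t,t)$. Concavity of $1-e^{-x}$ gives $D(\alpha t,\beta t)\le\alpha\beta D_t$ for $\alpha,\beta\ge1$.

Let $R\ge1$ bound the leg lengths in $\mathscr T$. The event defining $\delta(tT)$ requires a change on two of the three legs, so $\delta(tT)\le3R^2D_t$. Also, for positive integers $k$,

$$
0\le k\gamma(t)-\gamma(kt)=2\sum_{i=1}^{k-1}D(it,t)\le k(k-1)D_t.
$$

Substituting these bounds in (10) gives

$$
18\gamma(t)-90D_t\le17\gamma(t)+144R^2D_t.
$$

Thus $\gamma(t)\le KD_t$ with $K=90+144R^2$. Since $D_t=\gamma(t)-\gamma(2t)/2$, we obtain

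$$
\gamma(2t)\le2^\theta\gamma(t),\qquad \theta=1+\log_2(1-1/K)\in(0,1).
$$

Iterating this bound and using the monotonicity of $\gamma$ proves (4). ∎

## 6. Networks with cycles

*Proof of Theorem 5.* (i) Let $\mathcal G$ have no theta. We define a measure on cuts of $\mathcal G$ into two parts.

- On an edge that lies in no cycle, cut at a single point, using length measure.
- For $d_G$, cut a cycle of length $\omega$ at $\{x,x+\omega/2\}$, using length measure on $x\in[0,\omega/2)$.
- For $d_R$, cut such a cycle at $\{x,y\}$, using the measure $\omega^{-1}dx\,dy$ on $0\le x<y<\omega$.

Consider two points of a cycle at geodesic distance $t$. The cuts separating them have mass $t$ in the geodesic case and $t(\omega-t)/\omega$ in the resistance case. By additivity across cut points, the cuts separating any $u,v\in\mathcal G$ have mass $d(u,v)$.

Take a Poisson process of cuts whose intensity is a fixed multiple of this measure. Give one point a uniform random sign, and change the sign across every cut. The law does not depend on the starting point, and on trees it is the symmetric two-state chain.

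On a finite set $F$, this law is determined by the masses assigned to the splits of $F$ into two non-empty parts. Draw $\mathcal G$ in the plane with every edge on the outer face, and order $F$ cyclically by a tour of that face. Every split that occurs divides this order into two arcs. The splits are therefore *weakly compatible*: on no four points do they induce all three partitions into two pairs.

Bandelt and Dress (1992) proved that a finite metric has at most one representation as a positive combination of weakly compatible split metrics. The masses of the splits, and hence the law on $F$, are thus determined by the distance matrix.

(ii) A shortest cycle in a network is isometrically embedded for $d_G$. By rescaling, for any $s,t>0$ we can find points $u_1,\dots,u_4$ around such a cycle with successive gaps $s,t,s,t$. Any three consecutive points lie on a shortest path, so their values form a Markov chain.

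Let $P$ and $L$ be the semigroup and generator of the diffusion, and let $\pi=e^{-V}dx$. Write $X_i=X(u_i)$. For $f\in C_c^\infty(\mathbb R)$, put

$$
U=f(X_2)-f(X_1),\qquad W=f(X_3)-f(X_4),\qquad v_s=P_s(f^2)-2fP_sf+f^2.
$$

The Markov property of the triples gives

$$
\mathbb E[U^2\mid X_1,X_4]=v_s(X_1),\qquad \mathbb E[W^2\mid X_1,X_4]=v_s(X_4).
$$

By the conditional Cauchy–Schwarz inequality,

$$
2\langle f,(P_t-P_{t+s})f\rangle=\mathbb E\,UW\le\langle\sqrt{v_s},P_t\sqrt{v_s}\rangle.
$$

As $s\downarrow0$, we have $v_s/(2s)\to(f')^2$ in $L^1(\pi)$, so the square roots converge in $L^2(\pi)$. Hence

$$
\langle-Lf,P_tf\rangle\le\langle|f'|,P_t|f'|\rangle.
$$

This is an integrated form of the Bakry–Émery gradient bound, and we conclude in the usual way (Bakry, Gentil and Ledoux, 2014). The two sides agree at $t=0$. Comparing their right derivatives there gives

$$
\int(f'')^2\,d\pi\le\int(Lf)^2\,d\pi=\int\{(f'')^2+V''(f')^2\}\,d\pi.
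$$

Thus $\int V''(f')^2\,d\pi\ge0$ for all $f\in C_c^\infty(\mathbb R)$, which forces $V''\ge0$. ∎

## Appendix A. Proofs

### A.1. Existence in Theorem 2

Let $\rho$ be the supremum in (3), and fix a tree $T$. We mark the edges of a subdivision at random. The probability of a marking is the value (1) with $f_v=1$, with $Q$ on unmarked edges, and with $P-Q$ on marked edges.

These numbers are non-negative and sum to one. An edge of length $\ell$ is marked with probability $\langle1,1-Q_\ell1\rangle\le\rho\ell$. By the two semigroup laws, the markings are consistent under subdivision if an edge counts as marked whenever one of its parts is.

Bisect all edges repeatedly, and realize the markings on one probability space. The number of marked edges is non-decreasing and has mean at most $\rho\operatorname{len}(T)$. It is therefore eventually constant. The marked edges then form finitely many nested sequences, and we let $N$ be the set of their limit points.

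A given point is a limit point with probability zero, since the edges containing it have total length tending to zero. So almost surely no subdivision vertex belongs to $N$, and an edge is marked exactly when it contains a point of $N$. The mean measure of $N$ is at most $\rho$ times length.

The void probability formula now holds for unions of dyadic edges. When $A$ is replaced by $A'$, each side changes by at most $\rho\operatorname{len}(A\triangle A')$. For the side given by (1), this follows by marking a common subdivision. The formula therefore holds for all finite unions of segments.

Finally, the formula depends only on $A$ and the tree it spans. Isometries extend to spanned trees, so the model is isotropic. ∎

### A.2. Proof of Lemma 2

Choose $b>\|Lf\|_\infty$. Since $|P_tf-f|\le bt$, the process $Y_t+bt$ is a submartingale. It is bounded on $[0,1]$ and continuous in $L^2$. It therefore has a càdlàg version with no fixed jump times.

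Suppose $Y$ changes by more than $r$ over a time interval of length at most $r/(2b)$. Then $Y_t+bt$ crosses, upwards or downwards, a cell of a fixed grid of mesh $r/4$. Only finitely many cells can be reached. By Doob's upcrossing inequality, the number of non-overlapping such intervals in $[0,1]$ is bounded by a single integrable random variable. In particular, $j(r)<\infty$.

For (a), consider the $\lfloor1/t\rfloor$ consecutive intervals of length $t$ in $[0,1]$. If $j$ is continuous at $r$, then almost surely no jump has size exactly $r$. The number of intervals with an increment larger than $r$ in absolute value therefore converges almost surely to the number of jumps larger than $r$. Dominated convergence and stationarity give (a).

For (b), we may assume $\alpha,\beta>0$. Use consecutive intervals of length $(\alpha+\beta)t$, each split in the ratio $\alpha:\beta$. For a càdlàg path and small enough $t$, no interval has increments larger than $r$ in absolute value on both parts. Dominated convergence and stationarity give (b). ∎
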